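\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ST}{ST}
\DeclareMathOperator{\vect}{vec}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Qpix}{\mathbb{Q}_{\mathrm{pix}}}
\newcommand{\one}{\mathbf{1}}

\title{Pure Quaternion Matrix Completion under Cross-Channel Noise: Minimax Error Bound and Adaptive Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of an approximately low-rank color image, viewed as a pure quaternion matrix, from random pixels whose Gaussian noise has an arbitrary cross-channel covariance. The error bound of Chen and Ng for this problem is governed by the noisiest color direction, whichever weight is placed in their loss. We prove a bound in which the image dimension is multiplied only by an effective variance, which measures how well the cleaner color directions reveal the rows and columns of the image. The largest variance is multiplied by an effective rank. The new bound holds under weaker assumptions, always saves the logarithmic factor, and can be smaller than the logarithm-free rate by a further factor $d/r$ for a $d\times d$ image of rank $r$. A matching lower bound determines the minimax risk up to absolute constants for every noise covariance. The rate is attained by a new polynomial-time estimator that learns its cross-channel weight from the data and needs only a bound on the pixel values.
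\end{abstract}

\section{Introduction}

The three channels of a color image depict one scene, so they tend to share their spatial structure. Their noise, on the other hand, may be unbalanced or correlated \cite{xu}. One would therefore hope to repair a badly corrupted channel with the help of the other two. Encoding each pixel as a pure quaternion is a common way to process the channels jointly, and it turns inpainting into quaternion matrix completion. Exact recovery under incoherence was proved by Jia, Ng and Song \cite{jia}.

Chen and Ng \cite{chenng} obtained an error bound without incoherence, building on \cite{klopp14,nw}. They observe $n$ random pixels of a $d_1\times d_2$ image $\widetilde\Theta$ with $\mathcal N(0,\Sigma_c)$ noise, and assume $\sum_i\sigma_i(\widetilde\Theta)^q\le\rho$ for some $0\le q<1$. Their estimator minimizes a nuclear norm penalty plus a quadratic loss weighted by a positive definite $3\times3$ matrix $W$ of trace $3$, under a known bound $\alpha_{\mathrm w}$ on the $W$-weighted magnitude of the pixels. Write $d=\max\{d_1,d_2\}$, $D=d_1+d_2$ and $R=\rho/(d_1d_2)^{q/2}$. If $n<d_1d_2$, $R\gtrsim1$ and $d\log D/n$ is small, their main theorem \cite[Theorem 2]{chenng} bounds the mean square error by
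\begin{equation}\label{eq:old}
\MSE\lesssim R\left(\max\Big\{\frac{\|W\|_\infty\alpha_{\mathrm w}^2}{\lambda_{\min}(W)^3},\frac{\Tr(W\Sigma_cW)}{\lambda_{\min}(W)^2}\Big\}\frac{d\log D}{n}\right)^{1-q/2}
\end{equation}
with probability at least $1-6D^{-3/4}$. Their experiments show that a suitable weight helps. The bound cannot certify this, since its right side is smallest at $W=I_3$.

For a single real matrix of rank $r$, the logarithm is known to be unnecessary. See \cite{kmo,klopp15} for sampling without replacement, and Liu and Weng \cite{liuweng} for the present sampling scheme. The resulting rate is $\max\{\alpha^2,\sigma^2\}rd/n$, where $\alpha$ bounds the entries and $\sigma^2$ is the noise variance. Applied to a color image, these results still charge the largest noise variance for all $rd$ degrees of freedom.

We determine how the error depends on the whole covariance. Let $\alpha$ bound the magnitude of the pixels, and let $\gamma_-$ and $\gamma_+$ be the smallest and largest eigenvalues of $\Gamma=\Sigma_c+\alpha^2I_3$. Every image satisfies the coupling condition \eqref{eq:coupled} with some effective variance $\mu\in[\gamma_-,\gamma_+]$. The rate turns out to be
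\begin{equation}\label{eq:new}
\min\left\{\alpha^2,\ R\Big(\frac{\mu d+\gamma_+K}{n}\Big)^{1-q/2}\right\},
\end{equation}
where $K\le\min\{d_1,d_2\}$ is the effective rank defined in \eqref{eq:K}. For rank $r$ the second expression is $(\mu rd+\gamma_+r^2)/n$. Our contributions are the following.
\begin{itemize}
\item We construct an estimator that attains \eqref{eq:new} for all $0\le q<2$ without knowing $\Sigma_c$, $q$, $\rho$ or $\mu$ (Theorem \ref{thm:main}). This follows from an oracle inequality that holds for every bounded image (Theorem \ref{thm:oracle}). No incoherence, singular value gap or signal strength is assumed.
\item We prove that \eqref{eq:new} is the minimax risk, with absolute constants and for every $\Sigma_c$, including singular ones. We also prove that estimating the noisiest channel from its own data cannot give this gain (Theorem \ref{thm:lower}).
\end{itemize}

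Learning subspaces from better data and then fitting a small core matrix is a known idea. The closest result is that of He et al.\ \cite{he} on transfer learning for matrix completion. For exactly shared subspaces it gives an error of order $rd\log d/N+r^2/n_0$, with $N$ source samples and $n_0$ target samples. It assumes bounded ranks, singular values bounded above and below, and initial estimators that are accurate entrywise. Related uses of auxiliary subspaces appear in \cite{yangma,smart}, and weighting matrices before stacking them is analyzed in \cite{baharav}. Our construction also borrows the thresholding of a rescaled data matrix from \cite{klt}, an operator norm fit in the manner of \cite{candesplan}, and blockwise shrinkage from nonparametric estimation \cite[Chapter 3]{tsybakov}.

The difficulty in the present model is that the subspaces need not be estimable at all. We avoid estimating them, and bound only the energy that the image loses under projection (Lemma \ref{lem:sub}). Keeping the pilot estimate bounded entrywise makes its leading singular vectors flat enough for a sharp noise bound on every block of the core. Dyadic blocks then adapt to the unknown size of the core with no logarithmic loss.

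Section \ref{sec:pre} contains the notation and technical tools. Section \ref{sec:main} gives the estimator, the upper and lower bounds, and their consequences for noise correction. Section \ref{sec:con} concludes. The proofs are in Appendices \ref{app:A} and \ref{app:B}.

\section{Preliminaries and Notations}\label{sec:pre}

Let $\Q$ denote the quaternions. We identify a pure quaternion with a vector in $\R^3$, and write $\Qpix$ for those with non-negative coordinates. A pure quaternion matrix is $\Theta=\Theta_1\mathbf i+\Theta_2\mathbf j+\Theta_3\mathbf k$ with real channels $\Theta_a$. For $v\in\R^3$, the real matrix $\Theta[v]$ has entries $v^T\theta_{ij}$. For a real matrix $A$, the pure quaternion matrix $Av$ has entries $a_{ij}v$. Quaternion matrices have a singular value decomposition \cite{zhang}, with singular values $\sigma_1\ge\sigma_2\ge\cdots$. These are the singular values of the complex adjoint matrix with multiplicities halved, so Weyl's inequalities apply.

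We write $\|\cdot\|_\op$ and $\|\cdot\|_\F$ for the operator and Frobenius norms, $\|\cdot\|_\infty$ for the largest magnitude of an entry, and $\|\cdot\|_{2,\infty}$ for the largest Euclidean norm of a row. The positive semidefinite order is $\preceq$, and $\one_{h\times w}$ is an all-ones matrix. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only. Throughout,
\[
d=\max\{d_1,d_2\},\qquad d_0=\min\{d_1,d_2\},\qquad D=d_1+d_2 .
\]

For a pure $d_1\times d_2$ matrix $\Theta$ and a symmetric $3\times3$ weight $W=[w_{ab}]$, define the weighted Gram matrices
\begin{equation}\label{eq:gram}
G_1(W)=\frac1{d_1d_2}\sum_{a,b}w_{ab}\Theta_a\Theta_b^T,\qquad
G_2(W)=\frac1{d_1d_2}\sum_{a,b}w_{ab}\Theta_a^T\Theta_b .
\end{equation}
They are linear in $W$. They are also increasing in $W$, since $G_1(vv^T)=\Theta[v]\Theta[v]^T/(d_1d_2)$ and similarly for $G_2$. We measure approximate low-rankness by
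\[
\Psi(u)=\sum_{i=1}^{d_0}\min\Big\{\frac{\sigma_i(\Theta)^2}{d_1d_2},\,u\Big\},\qquad u>0 .
\]
This function is non-decreasing, and $\Psi(cu)\le c\Psi(u)$ for $c\ge1$. The first lemma passes from the quaternion spectrum to the real channels.

\begin{lemma}\label{lem:quat}
Let $v_1,v_2,v_3$ be an orthonormal basis of $\R^3$ and $A_a=\Theta[v_a]/\sqrt{d_1d_2}$. For every $u>0$ there are an integer $r\ge0$ and real matrices $A_a'$ of rank at most $4r$ such that
\[
ru+\sum_a\|A_a-A_a'\|_\F^2\le\Psi(u).
\]
Moreover, $\sum_i\min\{\lambda_i(G_s(I_3)),u\}\le4\Psi(u)$ for $s=1,2$.
\end{lemma}

Let $\ST_\lambda$ replace each singular value $\sigma$ of a real matrix by $(\sigma-\lambda)_+$. The next lemma is a form of the usual thresholding inequality (compare \cite{klt}) that allows the noise to exceed the threshold.

\begin{lemma}\label{lem:st}
Let $A,A',E$ be real matrices of the same size with at most $b$ rows, and let $\lambda>0$. Then
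\[
\|\ST_\lambda(A+E)-A\|_\F^2\le24\lambda^2\rank(A')+12\|A-A'\|_\F^2+3b\,(\|E\|_\op-\lambda)_+^2 .
\]
\end{lemma}

The last tool is derived from the Gaussian inequalities of \cite{bbvh,bvh}. Bounds like part (1) are known \cite{kmo,liuweng}. Part (2) contains no trace of the ambient dimension.

\begin{lemma}\label{lem:noise}
Let $X_1,\dots,X_m$ be independent and uniform on the matrices $e_ie_j^T\in\R^{d_1\times d_2}$, where $m\le d_1d_2$. Let $y_k=\langle X_k,B\rangle+\xi_k$, where $B$ is real, $\|B\|_\infty\le1$, and the $\xi_k$ are i.i.d.\ centered Gaussian with variance at most $1$, independent of the $X_k$. Put
\[
E=\frac{\sqrt{d_1d_2}}m\sum_{k=1}^my_kX_k-\frac B{\sqrt{d_1d_2}} .
\]
There is an absolute constant $C_1\ge1$ with the following properties.

\noindent(1) If $m\ge d_0\log D$, then $\Pb[\|E\|_\op>C_1\sqrt{d/m}]\le D^{-5}$.

\noindent(2) Let $U$ and $V$ be fixed matrices with orthonormal columns, at most $b\ge1$ columns each, and suppose $\|U\|_{2,\infty}^2\le m/(d_1d_2)$. Then for all $y\ge0$,
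\[
\Pb\big[\|U^TEV\|_\op>C_1(\sqrt b+y)/\sqrt m\big]\le e^{-y}.
\]
\end{lemma}

\section{Main results}\label{sec:main}

The unknown image is $\widetilde\Theta\in\Qpix^{d_1\times d_2}$. As in \cite{chenng}, we observe
\begin{equation}\label{eq:model}
(X_k,Y_k),\qquad Y_k=\langle X_k,\widetilde\Theta\rangle+\epsilon_k,\qquad k=1,\dots,n .
\end{equation}
The $X_k$ are independent and uniform on $\{e_ie_j^T\}$, and $\langle e_ie_j^T,\widetilde\Theta\rangle$ is the pixel at $(i,j)$. The $\epsilon_k$ are i.i.d.\ $\mathcal N(0,\Sigma_c)$ and independent of the $X_k$. We allow any positive semidefinite $\Sigma_c$, so the clean model is included. For the upper bounds we assume that $\alpha>0$ is known and
\begin{equation}\label{eq:ass}
\|\widetilde\Theta\|_\infty\le\alpha,\qquad C_0\,d_0\log D\le n\le d_1d_2,
\end{equation}
where $C_0$ is a large absolute constant. We write $\MSE=\|\widehat\Theta-\widetilde\Theta\|_\F^2/(d_1d_2)$ and
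\[
\Gamma=\Sigma_c+\alpha^2I_3,\qquad\gamma_-=\lambda_{\min}(\Gamma),\qquad\gamma_+=\lambda_{\max}(\Gamma).
\]
The term $\alpha^2I_3$ accounts for the missing pixels. From now on $G_s$ and $\Psi$ refer to $\widetilde\Theta$.

The estimator has a confidence parameter $x\ge1$. Take three disjoint batches $\mathcal I_0,\mathcal I_1,\mathcal I_2$ of $m=\lfloor n/3\rfloor\ge n/4$ observations.

\medskip\noindent\textbf{Step 1 (weight).} Compute the spectral decomposition
\begin{equation}\label{eq:Ghat}
\widehat\Gamma=5\Big(\alpha^2I_3+\frac1m\sum_{k\in\mathcal I_0}Y_kY_k^T\Big)=\sum_{a=1}^3\hat\gamma_av_av_a^T .
\end{equation}
For $a=1,2,3$ and $j=1,2$ put $Z_a^{(j)}=\frac{\sqrt{d_1d_2}}m\sum_{k\in\mathcal I_j}(v_a^TY_k)X_k$. Given the batch $\mathcal I_0$, this is an unbiased estimate of $A_a=\widetilde\Theta[v_a]/\sqrt{d_1d_2}$.

\medskip\noindent\textbf{Step 2 (bases).} Solve the convex programs
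\begin{equation}\label{eq:pilot}
P_a\in\arg\min\big\{\|P-Z_a^{(1)}\|_\op:\ \|P\|_\infty\le\alpha/\sqrt{d_1d_2}\big\}.
\end{equation}
Any feasible point within $\frac14\sqrt{\hat\gamma_ad/m}$ of the optimal value suffices. Let $\tau=4C_1\sqrt{d/m}$. Let the columns of $U$ be orthonormal eigenvectors of $\sum_aP_aP_a^T/\hat\gamma_a$ for all eigenvalues above $4\tau^2$, in decreasing order of the eigenvalues. Obtain $V$ in the same way from $\sum_aP_a^TP_a/\hat\gamma_a$.

\medskip\noindent\textbf{Step 3 (core).} Let $b_{-1}=0$ and $b_l=2^l\lceil x^2\rceil$ for $l\ge0$. Partition the index set of $U^TZ_a^{(2)}V$ by intersecting it with the rectangles
\[
(b_{l-1},b_l]\times(0,b_l]\qquad\text{and}\qquad(0,b_{l-1}]\times(b_{l-1},b_l].
\]
The non-empty intersections are the blocks of level $l$. On each such block $J$ set
\begin{equation}\label{eq:core}
(\widehat T_a)_J=\ST_{\lambda_{a,l}}\big((U^TZ_a^{(2)}V)_J\big),\qquad\lambda_{a,l}=5C_1\sqrt{\hat\gamma_ab_l/m}.
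\end{equation}
The estimate $\widehat\Theta$ is the entrywise Euclidean projection of $\sqrt{d_1d_2}\sum_a(U\widehat T_aV^T)v_a$ onto $\{z\in\Qpix:|z|\le\alpha\}$. If $U$ or $V$ has no columns, then $\widehat\Theta=0$.

\subsection{Error Bound}

For a resolution $t>0$, define
\[
\mathcal B(t)=\sum_{s=1}^2\Tr\Big[G_s(I_3)\big(I+t^{-1}G_s(\Gamma^{-1})\big)^{-1}\Big],\qquad
\mathcal M(t)=\max_{s=1,2}\#\{i:\lambda_i(G_s(\Gamma^{-1}))>t\}.
\]
Thus $\mathcal M(t)$ counts the directions in which the whitened image has energy above $t$, and $\mathcal B(t)$ is a smoothed measure of the energy of the original image outside those directions. Both are deterministic. The key lemma says that the ordered bases of Step 2 achieve this trade-off at all resolutions at once.

\begin{lemma}\label{lem:sub}
Assume \eqref{eq:ass}. There is an event $\Omega$, determined by the batches $\mathcal I_0$ and $\mathcal I_1$, with $\Pb(\Omega)\ge1-D^{-2}$, on which the following hold.

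\noindent(1) $\Gamma\preceq\widehat\Gamma\preceq20\Gamma$ and $\|U\|_{2,\infty}^2\le m/(d_1d_2)$.

\noindent(2) Let $t\ge d/n$ and let $b\ge\mathcal M(t)$ be an integer. Let $\Pi_1$ and $\Pi_2$ project onto the span of the first $b$ columns of $U$ and $V$ respectively (all columns, if there are fewer). Then
\[
\sum_a\|A_a-\Pi_1A_a\Pi_2\|_\F^2\lesssim\mathcal B(t).
\]
\end{lemma}

\begin{theorem}\label{thm:oracle}
Consider the model \eqref{eq:model} under \eqref{eq:ass}, and let
\[
\mathcal E_x=\inf_{t\ge d/n}\Big\{\mathcal B(t)+\Psi\Big(\frac{\gamma_+(\mathcal M(t)+x^2)}n\Big)\Big\}.
\]
Then $\MSE\lesssim\mathcal E_x$ with probability at least $1-e^{-x}-D^{-2}$, and $\E\,\MSE\lesssim\mathcal E_x+\gamma_+/n$.
\end{theorem}

We now specialize to approximately low-rank images. Suppose that, for some $0\le q<2$ and $\rho>0$,
\begin{equation}\label{eq:schatten}
\sum_i\sigma_i(\widetilde\Theta)^q\le\rho ,
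\end{equation}
which means $\rank(\widetilde\Theta)\le\rho$ when $q=0$. Put $R=\rho/(d_1d_2)^{q/2}$. We call the image \emph{$\mu$-coupled} if
\begin{equation}\label{eq:coupled}
G_s(I_3)\preceq\mu\Big(G_s(\Gamma^{-1})+\frac dnI\Big),\qquad s=1,2,
\end{equation}
and \emph{exactly $\mu$-coupled} if this holds without the term $\frac dnI$. That term exempts the directions of very low energy. Since $I_3\preceq\gamma_+\Gamma^{-1}$, every image is exactly $\gamma_+$-coupled, so \eqref{eq:coupled} excludes no image. Section \ref{sec:corr} gives examples with $\mu\asymp\gamma_-$. Define the effective rank by
\begin{equation}\label{eq:K}
K=\min\{d_0,\lceil K_*\rceil\},\qquad K_*^{1+q/2}=R\Big(\frac{\mu n}{\gamma_+\gamma_-}\Big)^{q/2}.
\end{equation}

\begin{theorem}\label{thm:main}
Consider the model \eqref{eq:model} under \eqref{eq:ass}, \eqref{eq:schatten} and \eqref{eq:coupled}, with $\mu>0$. With probability at least $1-e^{-x}-D^{-2}$,
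\begin{equation}\label{eq:hp}
\MSE\lesssim\frac{\rho}{(d_1d_2)^{q/2}}\Big(\frac{\mu d+\gamma_+(K+x^2)}n\Big)^{1-q/2}.
\end{equation}
If $x=1$ and $R\ge\alpha^q$, then also
\begin{equation}\label{eq:exp}
\E\,\MSE\lesssim\min\Big\{\alpha^2,\ \frac{\rho}{(d_1d_2)^{q/2}}\Big(\frac{\mu d+\gamma_+K}n\Big)^{1-q/2}\Big\}.
\end{equation}
\end{theorem}

\begin{rem}
Theorem \ref{thm:main} improves on \eqref{eq:old} for every image and every $W$. The weighted prior bound of \cite{chenng} gives $\|\widetilde\Theta\|_\infty\le\alpha$ with $\alpha^2=\alpha_{\mathrm w}^2/\lambda_{\min}(W)$. We have $\|W\|_\infty\ge1\ge\lambda_{\min}(W)$ and $\Tr(W\Sigma_cW)\ge\lambda_{\min}(W)^2\Tr\Sigma_c$, so the maximum in \eqref{eq:old} is at least $\gamma_+/2$. Take $x=\log D$ and $\mu\le\gamma_+$. Then \eqref{eq:hp} holds with probability at least $1-2/D$, and its ratio to \eqref{eq:old} is at most a constant times
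\[
\Big[\frac1{\log D}\Big(\frac\mu{\gamma_+}+\frac{K+\log^2D}d\Big)\Big]^{1-q/2}\lesssim(\log D)^{-(1-q/2)}.
\]
The condition $R\gtrsim1$ is not needed for \eqref{eq:hp}. Taking $\Sigma_c=0$ likewise sharpens the clean bound \cite[Theorem 1]{chenng}.
\end{rem}

\subsection{Optimality}

Let $v_+$ and $v_-$ be orthogonal unit eigenvectors of $\Gamma$ for $\gamma_+$ and $\gamma_-$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_2\ge1$ with the following property. Let $d_0\ge4$, $64\le n\le d_1d_2$, $0\le q<2$, $R\ge3\alpha^q$, $\Sigma_c\succeq0$ and $\mu\in[\gamma_-,\gamma_+]$. Let $\mathcal K(\mu)$ be the set of exactly $C_2\mu$-coupled images in $\Qpix^{d_1\times d_2}$ that satisfy $\|\widetilde\Theta\|_\infty\le\alpha$ and \eqref{eq:schatten}.

\noindent(1) Every estimator, even one that knows all these parameters, satisfies
\[
\sup_{\widetilde\Theta\in\mathcal K(\mu)}\E\,\MSE\gtrsim\min\Big\{\alpha^2,\ R\Big(\frac{\mu d+\gamma_+K}n\Big)^{1-q/2}\Big\}.
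\]
(2) If $\widehat\Theta[v_+]$ depends only on $(X_k,v_+^TY_k)_{k\le n}$, then
\[
\sup_{\widetilde\Theta\in\mathcal K(\gamma_-)}\E\,\MSE\gtrsim\min\Big\{\alpha^2,\ R\Big(\frac{\gamma_+d}n\Big)^{1-q/2}\Big\}.
\]
\end{theorem}

Replacing $\mu$ by $C_2\mu$ changes \eqref{eq:exp} by an absolute factor. Hence, under the hypotheses of both theorems, \eqref{eq:new} is the minimax risk over $\mathcal K(\mu)$. It is also the minimax risk over the larger class in which the coupling need not be exact. The case $\mu=\gamma_+$ is the full class studied in \cite{chenng}.

\begin{rem}
When $\mu\asymp\gamma_-$ and $1\le K_*\le d_0$, the rate below the cap $\alpha^2$ is
\[
R\Big(\frac{\gamma_-d}n\Big)^{1-q/2}+R^{\frac4{2+q}}\Big(\frac{\gamma_+}n\Big)^{\frac{2-q}{2+q}}.
\]
For fixed $R$, the term that contains the largest variance is free of the dimension. For $q>0$ it also has a different exponent in $n$.
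\end{rem}

\subsection{Noise Correction}\label{sec:corr}

The proofs use only two facts about $\widehat\Gamma$: it is independent of the other batches, and $\Gamma\preceq\widehat\Gamma\preceq20\Gamma$. If $\Sigma_c$ is known, one may take $\widehat\Gamma=\Gamma$. Normalized to trace $3$, the weight that Step 2 then gives to the channels is
\[
W_\star=\frac{3(\Sigma_c+\alpha^2I_3)^{-1}}{\Tr[(\Sigma_c+\alpha^2I_3)^{-1}]}.
\]
It is close to $I_3$ when the noise is weak, and close to $3\Sigma_c^{-1}/\Tr(\Sigma_c^{-1})$ when the noise is strong in every direction. Chen and Ng found experimentally that a tuned weight between these two extremes works best in their loss. For our estimator, $W_\star$ is rate-optimal without such tuning.

\subsubsection{Unbalanced Noise}

Let $\Sigma_c=\diag(\sigma^2,\sigma_g^2,\sigma_b^2)$ with $\sigma_g,\sigma_b\le\alpha\le\sigma$. Suppose that the channels of the image satisfy
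\[
\Theta_1\Theta_1^T\preceq\kappa(\Theta_2\Theta_2^T+\Theta_3\Theta_3^T),\qquad
\Theta_1^T\Theta_1\preceq\kappa(\Theta_2^T\Theta_2+\Theta_3^T\Theta_3).
\]
This holds, for instance, if $\Theta_a=LM_aN^T$, where $L$ and $N$ have $r$ orthonormal columns and $\|M_1\|_\op^2\le\kappa\sigma_r(M_2)^2$. The red channel then has $r^2$ free parameters and need not be a combination of the other two. Such an image is exactly $2(1+\kappa)\alpha^2$-coupled. For rank $r$ and $\kappa\lesssim1$, Theorem \ref{thm:main} gives
\[
\E\,\MSE\lesssim\frac{\alpha^2rd+\sigma^2r^2}n .
\]
So red noise of variance up to $\alpha^2d/r$ leaves the rate of the clean model unchanged. At that noise level, the logarithm-free bound $\sigma^2rd/n$ for separate channels is larger by the factor $d/r$. For example, take $d_1=d_2=d$, $r=3$, $\sigma^2=\alpha^2d$ and $n\asymp d^{3/2}$. Our risk on $\mathcal K(\gamma_-)$ is $O(\alpha^2d^{-1/2})$. By Theorem \ref{thm:lower}(2), every channel-by-channel method has risk $\gtrsim\alpha^2$ on the same class.

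\subsubsection{Correlated Noise}

Let $\Sigma_c=\sigma^2\one_{3\times3}+\sigma_0^2I_3$ with $\sigma_0\le\alpha$, so that all three channels are equally noisy. Consider an image $Au$ of a single hue, where $A$ has any rank and the unit vector $u$ makes an angle $\vartheta>0$ with the gray axis. Then $G_s(W)=(u^TWu)G_s(I_3)$, so the image is exactly $\mu$-coupled with
\[
\mu=\frac1{u^T\Gamma^{-1}u}\le\frac{2\alpha^2}{\sin^2\vartheta}.
\]
This bound does not depend on $\sigma$, although no RGB channel is clean.

\section{Concluding Remarks}\label{sec:con}

We have determined the minimax error of color image inpainting in the model of Chen and Ng, as a function of the noise covariance and the coupling of the channels. The rows and columns of the image are learned at the effective variance $\mu$, and only a core of size $K$ is exposed to the largest variance.

Our guarantees concern the estimator of Section \ref{sec:main}; we do not claim them for the convex program of \cite{chenng}. A gain beyond the logarithm requires $\lambda_{\max}(\Sigma_c)\gg\alpha^2+\lambda_{\min}(\Sigma_c)$, and Theorem \ref{thm:lower} shows that this is unavoidable on the classes considered. We have not optimized the constants or tested the estimator numerically.

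\appendix
\section{Proofs of Technical Tools}\label{app:A}

\textbf{Proof of Lemma \ref{lem:quat}.} Let $r$ be the number of $i$ with $\sigma_i(\Theta)^2>ud_1d_2$, and let $\Theta'$ be the rank-$r$ truncation of the singular value decomposition. Then $\Psi(u)=ru+\|\Theta-\Theta'\|_\F^2/(d_1d_2)$. Let $\Theta''$ be the imaginary part of $\Theta'$ and $A_a'=\Theta''[v_a]/\sqrt{d_1d_2}$. Since $\Theta$ is pure, $\|\Theta-\Theta''\|_\F\le\|\Theta-\Theta'\|_\F$, which gives the displayed inequality.

Write $\Theta'=LN$ with $L\in\Q^{d_1\times r}$ and $N\in\Q^{r\times d_2}$. The columns of each real component of $\Theta'$ lie in the span of the $4r$ columns of the real components of $L$. The same holds for the rows and $N$. Hence $[A_1',A_2',A_3']$ and $[A_1'^T,A_2'^T,A_3'^T]$ both have rank at most $4r$.

The eigenvalues of $G_1(I_3)$ are the squared singular values of $[A_1,A_2,A_3]$. By the Eckart--Young theorem, those of index above $4r$ sum to at most $\sum_a\|A_a-A_a'\|_\F^2$. Bounding each of the first $4r$ minima by $u$ proves the last claim for $s=1$. The case $s=2$ is the same. \hfill$\square$

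\medskip\noindent\textbf{Proof of Lemma \ref{lem:st}.} Put $E''=\ST_\lambda(E)$ and $E'=E-E''$. Then $\|E'\|_\op\le\lambda$ and $\|E''\|_\F\le\sqrt b(\|E\|_\op-\lambda)_+$. By Weyl's inequality, $T=\ST_\lambda(A'+E')$ has rank at most $\rank(A')$. Also $\|T-A'\|_\op\le2\lambda$, so $\|T-A'\|_\F\le2\lambda\sqrt{2\rank(A')}$. The map $\ST_\lambda$ is the proximal map of a multiple of the nuclear norm, so it is $1$-Lipschitz in the Frobenius norm. Therefore
\[
\|\ST_\lambda(A+E)-A\|_\F\le\|T-A'\|_\F+2\|A-A'\|_\F+\|E''\|_\F .
\]
Squaring gives the result. \hfill$\square$

\medskip\noindent\textbf{Proof of Lemma \ref{lem:noise}.} \textbf{I.} We first state the published inequalities that we use. For a random matrix write $\|G\|_{(p)}=(\E\|G\|_\op^p)^{1/p}$. Let $p\ge2$, and let $g_k$ be independent standard Gaussians.

If $G\in\R^{d_1\times d_2}$ has independent $\mathcal N(0,N_{ij})$ entries, then
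\begin{equation}\label{eq:bvh}
\|G\|_{(p)}^2\lesssim\max_i\sum_jN_{ij}+\max_j\sum_iN_{ij}+(p+\log D)\max_{i,j}N_{ij}.
\end{equation}
If $F_k$ are fixed real matrices with at most $b$ rows and $b$ columns, then
\begin{equation}\label{eq:bbvh}
\Big\|\sum_kg_kF_k\Big\|_{(p)}^2\lesssim\Big\|\sum_kF_kF_k^T\Big\|_\op+\Big\|\sum_kF_k^TF_k\Big\|_\op+(p+\log^3(2b))\,v^2,
\end{equation}
where $v^2=\|\sum_k\vect(F_k)\vect(F_k)^T\|_\op$. For the expected norm, and without the terms in $p$, these follow from \cite[Theorem 3.1]{bvh} and \cite[Corollary 2.2 and Lemma 2.5; see also (1.11)]{bbvh}. Gaussian concentration adds the terms in $p$, since the operator norm is a Lipschitz function of the underlying standard Gaussians with constant at most $\max\sqrt{N_{ij}}$ and $v$ respectively.

Next let $Q$ be a sum of independent positive semidefinite $M\times M$ matrices of norm at most $L$, with $\|\E Q\|_\op\le\nu$. By \cite[Lemmas 3.5.1 and 5.4.1]{tropp},
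\[
\E e^{\theta\|Q\|_\op}\le M\exp\big((e^{\theta L}-1)\nu/L\big),\qquad\theta>0.
\]
As in the scalar argument of \cite{ahle}, we combine this with $z^p\le(p/(e\theta))^pe^{\theta z}$. Taking $\theta L=\log(1+pL/\nu)$ gives
\begin{equation}\label{eq:chern}
\|Q\|_{(p)}\le M^{1/p}\frac{pL}{\log(1+pL/\nu)}\le M^{1/p}(\nu+pL).
\end{equation}

\noindent\textbf{II.} Put $G=\sum_kg_kX_k$ and $\omega=m/(d_1d_2)\le1$. Symmetrize the centered sum of the terms $\langle X_k,B\rangle X_k$, remove the factors $\langle X_k,B\rangle$ by the contraction principle, and replace the random signs by Gaussians \cite[Lemma 6.3, Theorem 4.4, Lemma 4.5]{lt}. This costs a factor $2\sqrt{\pi/2}\le3$. The sum $\sum_k\xi_kX_k$ is distributed as $G$ times a number in $[0,1]$. So for any fixed $U$ and $V$,
\begin{equation}\label{eq:red}
\|U^TEV\|_{(p)}\le\frac4{\sqrt{\omega m}}\|U^TGV\|_{(p)}.
\end{equation}

\noindent\textbf{III.} For part (1), take $p=5\log D$. Given the $X_k$, the entries of $G$ are independent, and their variances $N_{ij}$ are the numbers of visits to $(i,j)$. Apply \eqref{eq:bvh} conditionally. Then apply \eqref{eq:chern} with $L=1$ to the diagonal matrices of row counts, column counts and pixel counts. These have size at most $D^2$, so
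\[
\|G\|_{(p)}^2\lesssim\omega d+p+\frac{p^2}{\log(1+p/\omega)}.
\]
By assumption $\omega d=m/d_0\ge p/5$. If $\omega d\ge p^2$, the last term is at most $\omega d/\log2$. Otherwise $p/\omega>d/p\ge D/(10\log D)$, so $\log(1+p/\omega)\gtrsim p$ and the last term is $\lesssim p$. In both cases $\|G\|_{(p)}^2\lesssim\omega d$. By \eqref{eq:red}, $\|E\|_{(p)}\lesssim\sqrt{d/m}$. Markov's inequality at the level $e\|E\|_{(p)}$ proves (1).

\noindent\textbf{IV.} For part (2), put $F_k=U^TX_kV$. Then $\|F_k\|_\F^2\le\|U\|_{2,\infty}^2\|V\|_{2,\infty}^2\le\omega$. Orthonormality of the columns gives
\[
\E\sum_kF_kF_k^T\preceq\omega bI,\qquad\E\sum_kF_k^TF_k\preceq\omega bI,\qquad\E\sum_k\vect(F_k)\vect(F_k)^T=\omega I .
\]
Apply \eqref{eq:bbvh} conditionally on the $X_k$. Then apply \eqref{eq:chern} to these three sums, with $L=\omega$, $M\le b^2$ and the larger exponent $p+2\log b$. We obtain
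\[
\|U^TGV\|_{(p)}^2\lesssim\omega\big[b+p+(p+\log^3(2b))(p+\log b)\big]\lesssim\omega(b+p^2),
\]
because $\log^6(2b)\lesssim b$. Now \eqref{eq:red} and Markov's inequality with $p=y+2$ prove (2). \hfill$\square$

\section{Proofs of Main Results}\label{app:B}

Write $\phi(u)=\min\{\alpha^2,Ru^{1-q/2}\}$ and $\eta=(\mu d+\gamma_+K)/n$. The function $\phi$ is non-decreasing and concave with $\phi(0)=0$. Hence it is subadditive, and $\phi(cu)\le c\phi(u)$ for $c\ge1$.

\subsection{Error Bound}

\textbf{Proof of Lemma \ref{lem:sub}.} \textbf{I.} Let $S_Y$ and $S_\epsilon$ be the averages of $Y_kY_k^T$ and $\epsilon_k\epsilon_k^T$ over $\mathcal I_0$. The singular values of an $m\times3$ standard Gaussian matrix lie within $\sqrt3+y$ of $\sqrt m$ with probability at least $1-2e^{-y^2/2}$ \cite[Theorem II.13]{ds}. So, for $C_0$ large, $\frac12\Sigma_c\preceq S_\epsilon\preceq2\Sigma_c$ with probability at least $1-D^{-2}/2$. Since $|Y_k-\epsilon_k|\le\alpha$,
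\[
S_Y\preceq2S_\epsilon+2\alpha^2I_3,\qquad S_\epsilon\preceq2S_Y+2\alpha^2I_3 .
\]
On this event $\Gamma\preceq4S_Y+5\alpha^2I_3\preceq\widehat\Gamma\preceq20\Gamma$.

Condition on such a batch $\mathcal I_0$. We have $\hat\gamma_a\ge\alpha^2+v_a^T\Sigma_cv_a$, so the scalars $v_a^TY_k/\sqrt{\hat\gamma_a}$ in either remaining batch satisfy the hypotheses of Lemma \ref{lem:noise}. Except with probability $3D^{-5}\le D^{-2}/2$,
\begin{equation}\label{eq:pilotnoise}
\|Z_a^{(1)}-A_a\|_\op\le C_1\sqrt{\hat\gamma_ad/m},\qquad a=1,2,3.
\end{equation}
Let $\Omega$ be the intersection of these two events.

\noindent\textbf{II.} Let $M$ be the $d_1\times3d_2$ matrix with blocks $A_a/\sqrt{\hat\gamma_a}$, and let $\widehat M$ have blocks $P_a/\sqrt{\hat\gamma_a}$. The columns of $U$ are the left singular vectors of $\widehat M$ with singular value above $2\tau$, so $4\tau^2UU^T\preceq\widehat M\widehat M^T$. By the constraint in \eqref{eq:pilot} and $\hat\gamma_a\ge\alpha^2$, each row of $\widehat M$ has squared norm at most $3/d_1$. Thus
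\[
\|U\|_{2,\infty}^2\le\frac3{4\tau^2d_1}\le\frac m{dd_1}\le\frac m{d_1d_2},
\]
which completes (1).

\noindent\textbf{III.} The matrix $A_a$ is feasible in \eqref{eq:pilot}. So \eqref{eq:pilotnoise} gives $\|P_a-A_a\|_\op\le\frac94C_1\sqrt{\hat\gamma_ad/m}$, and hence $\|\widehat M-M\|_\op\le\frac94\sqrt3C_1\sqrt{d/m}\le\tau$. Since $MM^T=G_1(\widehat\Gamma^{-1})$,
\begin{equation}\label{eq:sandwich}
MM^T\preceq G_1(\Gamma^{-1})\preceq20MM^T .
\end{equation}
As $b\ge\mathcal M(t)$, we get $\sigma_{b+1}(M)\le\sqrt t$ and $\sigma_{b+1}(\widehat M)\le\sqrt t+\tau$. A singular value of $\widehat M$ that is omitted by $\Pi_1$ either has index above $b$ or is at most $2\tau$. Since $t\ge d/n$ and $m\ge n/4$, we have $\tau\le8C_1\sqrt t$. Therefore
\[
\|(I-\Pi_1)M\|_\op\le\sqrt t+3\tau\lesssim\sqrt t .
\]
Put $H=I+t^{-1}G_1(\Gamma^{-1})$. By \eqref{eq:sandwich},
\[
\|(I-\Pi_1)H^{1/2}\|_\op^2\le1+20t^{-1}\|(I-\Pi_1)M\|_\op^2\lesssim1 .
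\]
Consequently
\[
\sum_a\|(I-\Pi_1)A_a\|_\F^2\lesssim\sum_a\|H^{-1/2}A_a\|_\F^2=\Tr[G_1(I_3)H^{-1}].
\]
The same argument for the transposed channels bounds $\sum_a\|A_a(I-\Pi_2)\|_\F^2$ by a constant times the term $s=2$ of $\mathcal B(t)$. Finally,
$\|A_a-\Pi_1A_a\Pi_2\|_\F^2\le\|(I-\Pi_1)A_a\|_\F^2+\|A_a(I-\Pi_2)\|_\F^2$. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{thm:oracle}.} \textbf{I.} Condition on batches $\mathcal I_0,\mathcal I_1$ for which $\Omega$ holds. Put $T_a=U^TA_aV$ and $E_a=U^T(Z_a^{(2)}-A_a)V$. A block $J$ of level $l$ involves at most $b_l$ columns of $U$ and of $V$. Lemma \ref{lem:sub}(1) and Lemma \ref{lem:noise}(2) give
\[
\Pb\Big[\|(E_a)_J\|_\op>\lambda_{a,l}+C_1y\sqrt{\hat\gamma_a/m}\Big]\le e^{-4\sqrt{b_l}-y},\qquad y\ge0 .
\]
Define $\Xi=\sum_{a,J}b_l\,(\|(E_a)_J\|_\op-\lambda_{a,l})_+^2$, where $l$ is the level of $J$. There are at most six pairs $(a,J)$ at each level, and $\hat\gamma_a\le20\gamma_+$. Hence, conditionally,
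\begin{equation}\label{eq:Xi}
\Pb[\Xi>0]\le6\sum_{l\ge0}e^{-4\cdot2^{l/2}x}\le e^{-x},\qquad
\E\,\Xi\lesssim\frac{\gamma_+}n\sum_{l\ge0}b_le^{-4\sqrt{b_l}}\lesssim\frac{\gamma_+}n .
\end{equation}

\noindent\textbf{II.} Fix $t\ge d/n$ and let $L\ge0$ be minimal with $b_L\ge\mathcal M(t)$. Then $b_L\le2(\mathcal M(t)+x^2)$. Take $r$ and $A_a'$ from Lemma \ref{lem:quat} with $u=\gamma_+b_L/n$. Take $\Pi_1,\Pi_2$ from Lemma \ref{lem:sub} with $b=b_L$. The final projection is onto a convex set that contains the true pixels, so
\[
\MSE\le\sum_a\Big(\|A_a-UT_aV^T\|_\F^2+\sum_J\|(\widehat T_a-T_a)_J\|_\F^2\Big).
\]
Apply Lemma \ref{lem:st} to each block, with $A'=(U^TA_a'V)_J$ at the levels $l\le L$ and $A'=0$ at the others. The blocks of levels at most $L$ tile the part of the core in its first $b_L$ rows and columns. Therefore
\[
\|A_a-UT_aV^T\|_\F^2+\sum_{J:\,l>L}\|(T_a)_J\|_\F^2=\|A_a-\Pi_1A_a\Pi_2\|_\F^2 .
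\]
The blocks are disjoint, so $\sum_J\|(U^T(A_a-A_a')V)_J\|_\F^2\le\|A_a-A_a'\|_\F^2$. The thresholds grow geometrically, so $\sum_{l\le L}\lambda_{a,l}^2\lesssim u$. Altogether,
\begin{align*}
\MSE&\lesssim\sum_a\|A_a-\Pi_1A_a\Pi_2\|_\F^2+ru+\sum_a\|A_a-A_a'\|_\F^2+\Xi\\
&\lesssim\mathcal B(t)+\Psi\Big(\frac{\gamma_+(\mathcal M(t)+x^2)}n\Big)+\Xi .
\end{align*}
Since $\Xi$ does not depend on $t$, we get $\MSE\lesssim\mathcal E_x+\Xi$ on $\Omega$. Off $\Omega$ we have $\MSE\le4\alpha^2$, and $4\alpha^2D^{-2}\le\alpha^2/(d_1d_2)\le\gamma_+/n$. Both claims now follow from \eqref{eq:Xi}. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{thm:main}.} We have $\min\{z^2,u\}\le z^qu^{1-q/2}$ for $z>0$, and $\|\widetilde\Theta\|_\F^2\le\alpha^2d_1d_2$. Hence $\Psi(u)\le\min\{d_0u,\phi(u)\}$. Choose
\[
t=\max\Big\{\frac dn,\frac{\gamma_+K}{\mu n}\Big\},\qquad\text{so that }\mu t\le\eta .
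\]
By \eqref{eq:coupled}, $I+(\mu t)^{-1}G_s(I_3)\preceq2(I+t^{-1}G_s(\Gamma^{-1}))$. Inversion reverses the order, so Lemma \ref{lem:quat} gives
\[
\mathcal B(t)\le2\sum_{s,i}\frac{\lambda_i(G_s(I_3))}{1+\lambda_i(G_s(I_3))/(\mu t)}\le16\Psi(\mu t)\le16\phi(\eta).
\]
Since $G_s(\Gamma^{-1})\preceq G_s(I_3)/\gamma_-$, the same lemma gives
\[
\mathcal M(t)\le\frac{4\Psi(\gamma_-t)}{\gamma_-t}\le4\min\{d_0,R(\gamma_-t)^{-q/2}\}\le4K .
\]
The last step is clear if $K=d_0$. Otherwise $t\ge\gamma_+K_*/(\mu n)$, and \eqref{eq:K} gives $R(\gamma_-t)^{-q/2}\le K_*\le K$. Thus $\mathcal E_x\lesssim\phi(\eta+\gamma_+x^2/n)$, and \eqref{eq:hp} follows from Theorem \ref{thm:oracle}.

Now let $x=1$. Since $K\ge1$, we have $\gamma_+/n\le\eta$. Theorem \ref{thm:oracle} and $\MSE\le4\alpha^2$ give $\E\,\MSE\lesssim\phi(\eta)+\min\{\alpha^2,\eta\}$. Because $\min\{\alpha^2,\eta\}\le\alpha^q\eta^{1-q/2}$, the last term is at most $\phi(\eta)$ when $R\ge\alpha^q$. \hfill$\square$

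\subsection{Optimality}

\textbf{Proof of Theorem \ref{thm:lower}.} A pure matrix satisfies $\Theta^T=-\Theta^*$, so transposition preserves its singular values. We may therefore assume $d_1=d$ and $d_2=d_0$. Put $\eta_1=\mu d/n$, $\eta_2=\gamma_+K/n$ and $\sigma_\pm^2=\gamma_\pm-\alpha^2$. We call $\sigma_i/\sqrt{d_1d_2}$ the normalized singular values.

\medskip\noindent\textbf{I. A testing bound.} We use a variant of Assouad's method \cite[Chapter 2]{tsybakov}. Consider images $\Theta_S$ indexed by $S\in\{\pm1\}^{h\times r}$, where $r\le h$, with two properties.
\begin{itemize}
\item[(a)] There are disjoint sets of $N$ pixels, one for each bit $S_{il}$, on which the entries of $\Theta_S[v_+]$ equal a fixed constant plus $\pm\beta S_{il}$, with fixed signs.
\item[(b)] If $S$ and $S'$ differ in one bit, the laws of one observation have Hellinger affinity $\int\sqrt{dP_S\,dP_{S'}}\ge1-32/n$.
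\end{itemize}
We claim that, for an absolute constant $C_3\ge1$, every estimator satisfies
\begin{equation}\label{eq:assouad}
\max_{S:\ \|S\|_\op\le C_3\sqrt h}\E_S\,\MSE\gtrsim\frac{\beta^2hrN}{d_1d_2}.
\end{equation}
Let $\widehat S_{il}\in[-1,1]$ be the least squares fit to $\widehat\Theta[v_+]$ on the pixels of that bit. Then $\|\widehat\Theta-\Theta_S\|_\F^2\ge\beta^2N\|\widehat S-S\|_\F^2$. Since $n\ge64$, the affinity of $n$ observations is at least $(1-32/n)^n\ge4^{-32}$. By Le Cam's inequality, the two error probabilities of any test between $S$ and $S'$ sum to at least $2c_0:=4^{-64}/2$. For uniformly random $S$ this gives $\E\|\widehat S-S\|_\F^2\ge c_0hr$.

A random sign matrix satisfies $\E\|S\|_\op\lesssim\sqrt h$. So we can choose $C_3$ with $\Pb[\|S\|_\op>C_3\sqrt h]\le c_0/8$. As $\|\widehat S-S\|_\F^2\le4hr$, this event contributes at most $c_0hr/2$ to the expectation. This proves \eqref{eq:assouad}. We call $S$ good if $\|S\|_\op\le C_3\sqrt h$.

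To check (b), note that the affinity of one observation is the average of the affinities at the $d_1d_2$ pixels. A shift of size $\Delta\ne0$ along $v_\pm$ has affinity $\exp(-\Delta^2/(8\sigma_\pm^2))$, read as $0$ if $\sigma_\pm=0$.

\medskip\noindent\textbf{II. Embedding into color images.} Choose a coordinate $j$ in which $v_-$ has magnitude at least $1/\sqrt3$. One of the pixels $\frac\alpha4(1,1,1)^T$ and $\frac\alpha4((1,1,1)^T+e_j)$, call it $z$, satisfies $|z^Tv_-|\ge\alpha/(8\sqrt3)$. Since $|z|\le\sqrt6\alpha/4$, we have $|z|^2\le72(z^Tv_-)^2$.

Let $B_+,B_-$ be real matrices of a common size, at most $d_1/2$ by $d_2/2$, with entries in $[-1,1]$. Let $\mathcal D(B)$ be $\left[\begin{smallmatrix}B&-B\\-B&B\end{smallmatrix}\right]$, padded with zeros to size $d_1\times d_2$. Put $\delta=\alpha/(6C_3)$ and
\[
\Theta=\one_{d_1\times d_2}z+\delta\,\mathcal D(B_+)v_++\delta\,\mathcal D(B_-)v_- .
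\]
Each pixel is within $\sqrt2\alpha/6<\alpha/4$ of $z$. So $\Theta\in\Qpix^{d_1\times d_2}$ and $\|\Theta\|_\infty\le\alpha$.

The matrices $\mathcal D(B_\pm)$ have zero row and column sums. This has two consequences. First, the nonzero normalized singular values of $\Theta$ are $|z|\le\alpha$ and the nonzero numbers among
\begin{equation}\label{eq:sv}
\frac{2\delta}{\sqrt{d_1d_2}}\,\sigma_i(B_+v_++B_-v_-).
\end{equation}
Second, the constant part and the perturbation produce no cross terms in the Gram matrices. Suppose that
\begin{equation}\label{eq:kappa}
B_+B_+^T\preceq\kappa B_-B_-^T,\qquad B_+^TB_+\preceq\kappa B_-^TB_- .
\end{equation}
With $\kappa'=\max\{72,1+\kappa\}$, we then have
\[
G_1(I_3)\preceq\kappa'\,\frac{\Theta[v_-]\Theta[v_-]^T}{d_1d_2}\preceq\kappa'\gamma_-G_1(\Gamma^{-1}),
\]
and likewise for $G_2$. Set $C_2=72C_3^2$. If \eqref{eq:kappa} holds with $\kappa\le2C_3^2\mu/\gamma_-$, then $\Theta$ is exactly $C_2\mu$-coupled.

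\medskip\noindent\textbf{III. The term $\eta_1$.} Let $h$ and $w$ be the largest powers of two not exceeding $d_1/4$ and $d_2/4$ respectively. Put
\[
N_+=\min\Big\{w,\Big\lceil\frac{\mu d_1d_2}{\alpha^2n}\Big\rceil\Big\},\qquad
N_-=\min\Big\{w,\Big\lceil\frac{\gamma_-d_1d_2}{\alpha^2n}\Big\rceil\Big\},\qquad
\theta^2=\min\{\alpha^2,\eta_1\}.
\]
The numbers inside the ceilings are at least $1$. It follows that
\begin{equation}\label{eq:Npm}
N_\pm\le\frac{2\gamma_\pm d_1d_2}{\alpha^2n},\qquad1\le\frac{N_+}{N_-}\le\frac{2\mu}{\gamma_-},\qquad\frac{\theta^2}8\le\frac{\alpha^2N_+}{d_2}\le2\theta^2 .
\end{equation}
Let $r=\min\{\lfloor w/N_+\rfloor,\lfloor R/(3\theta^q)\rfloor\}$, so that $1\le r\le h$. Let $F_\pm\in\{0,1\}^{r\times w}$ have disjointly supported rows with $N_\pm$ ones each. Let $H$ consist of $r$ columns of an $h\times h$ Hadamard matrix. For $S\in\{\pm1\}^{h\times r}$ define $\Theta_S$ by
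\[
B_+=\begin{bmatrix}SF_+&0\\0&0\end{bmatrix},\qquad B_-=\begin{bmatrix}0&SF_-\\HF_+&0\end{bmatrix}.
\]
Direct computation gives
\begin{align*}
B_+B_+^T&=\diag(N_+SS^T,0),&B_-B_-^T&=\diag(N_-SS^T,N_+HH^T),\\
B_+^TB_+&=\diag(F_+^TS^TSF_+,0),&B_-^TB_-&=\diag(hF_+^TF_+,F_-^TS^TSF_-).
\end{align*}
So for good $S$, \eqref{eq:kappa} holds with $\kappa=\max\{N_+/N_-,C_3^2\}\le2C_3^2\mu/\gamma_-$.

The matrix $B_+v_++B_-v_-$ has the left factor $\diag(S,H)$, so its rank is at most $2r$. For good $S$ its norm is at most $2C_3\sqrt{hN_+}$. The values \eqref{eq:sv} are then at most $\frac\alpha3\sqrt{N_+/d_2}\le\theta$. Since $\alpha^q+2r\theta^q\le R$, we conclude that $\Theta_S\in\mathcal K(\mu)$ for good $S$.

Flipping a bit shifts $4N_+$ pixels by $2\delta$ along $v_+$, and $4N_-$ other pixels by $2\delta$ along $v_-$. At each of these pixels, one minus the affinity is at most $\min\{1,\alpha^2/\sigma_\pm^2\}\le2\alpha^2/\gamma_\pm$. By \eqref{eq:Npm}, property (b) holds. Property (a) holds with $\beta=\delta$ and $N=4N_+$. Now \eqref{eq:assouad} bounds the risk below by a constant times
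\[
\frac{r\alpha^2N_+}{d_2}\gtrsim\min\{\alpha^2,R\theta^{2-q}\}=\phi(\eta_1),
\]
where the equality uses $R\ge\alpha^q$.

\medskip\noindent\textbf{IV. The term $\eta_2$.} If $\eta_2\le2\eta_1$, Step III proves part (1). So assume $\eta_2>2\eta_1$; it then suffices to prove the lower bound $\phi(\eta_2)$. In this case $\gamma_+>2\mu\ge2\alpha^2$, so $\sigma_+^2\ge\gamma_+/2$. Also $d_0\eta_2\ge d_0\eta_1\ge\alpha^2$.

For $h\ge1$ put $\theta_h^2=\min\{\alpha^2,\gamma_+h/n\}$ and $\zeta_h^2=\theta_h^2\gamma_-/\mu\le\theta_h^2$. Let $h$ be the largest power of two that satisfies
\begin{equation}\label{eq:h}
h\le d_0/2,\qquad h\zeta_h^q\le R/3,\qquad h\zeta_h^2\le\alpha^2 .
\end{equation}
It exists because $h=1$ qualifies. Write $\theta=\theta_h$ and $\zeta=\zeta_h$. Let $r\ge1$ be the largest power of two not exceeding $\min\{h,R/(3\theta^q),\alpha^2/\theta^2\}$. Let $g_s=\lfloor d_s/(2h)\rfloor\ge d_s/(4h)$, and let $H$ be an $h\times h$ Hadamard matrix. For $S\in\{\pm1\}^{h\times r}$ define $\Theta_S$ by
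\[
B_+=\frac{\theta\sqrt r}\alpha\,(S\otimes\one_{1\times h/r})\otimes\one_{g_1\times g_2},\qquad
B_-=\frac{\zeta\sqrt h}\alpha\,H\otimes\one_{g_1\times g_2}.
\]
All entries lie in $[-1,1]$.

Consider the $h\times h$ factors in front of $\one_{g_1\times g_2}$. For good $S$, the factor in $B_+$ has rank at most $r$ and norm at most $C_3h\theta/\alpha$. All singular values of the factor in $B_-$ equal $h\zeta/\alpha$. Hence \eqref{eq:kappa} holds with $\kappa=C_3^2\theta^2/\zeta^2=C_3^2\mu/\gamma_-$. At most $h$ of the values \eqref{eq:sv} are nonzero. Since $\sqrt{g_1g_2}\le\sqrt{d_1d_2}/(2h)$, Weyl's inequality shows that all of them are at most $\theta$, and those of index above $r$ are at most $\zeta$. As $\alpha^q+r\theta^q+h\zeta^q\le R$, we have $\Theta_S\in\mathcal K(\mu)$ for good $S$.

Property (a) holds with $\beta=\delta\theta\sqrt r/\alpha$ and $N=4(h/r)g_1g_2$, and $\frac14\le hrN/(d_1d_2)\le1$. When one bit is flipped, one minus the affinity is at most
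\[
\frac N{d_1d_2}\cdot\frac{\beta^2}{2\sigma_+^2}\le\frac{\theta^2}{h\gamma_+}\le\frac1n .
\]
So (b) holds, and \eqref{eq:assouad} bounds the risk below by a constant times
\[
r\theta^2\gtrsim\Lambda:=\min\{h\theta^2,R\theta^{2-q},\alpha^2\}.
\]

It remains to show that $\Lambda\gtrsim\phi(\eta_2)$. This is clear if $\theta=\alpha$, so let $\theta^2=\gamma_+h/n$. The number $2h$ violates one of the conditions \eqref{eq:h}, and $\zeta_{2h}^2\le2\zeta^2$.

\noindent\textbf{Case 1.} The first condition fails. Then $h>d_0/4\ge K/4$. Hence $\theta^2\ge\eta_2/4$ and $h\theta^2\ge d_0\eta_2/16\ge\alpha^2/16$.

\noindent\textbf{Case 2.} The second condition fails. Then $h\zeta^q>R/12$, which by \eqref{eq:K} means $12h^{1+q/2}>K_*^{1+q/2}$. Hence $K\le12h$ and $\theta^2\ge\eta_2/12$. Also $h\theta^2\ge h\zeta^q\theta^{2-q}\ge R\theta^{2-q}/12$.

\noindent\textbf{Case 3.} The third condition fails. Then $h\theta^2\ge h\zeta^2>\alpha^2/4$. By the second condition for $h$, also $R\theta^{2-q}\ge3h\zeta^2>\alpha^2/4$.

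In each case $\Lambda\gtrsim\phi(\eta_2)$. This proves part (1).

\medskip\noindent\textbf{V. Separate channels.} Use the construction of Step III with $N_+$, $\theta$ and $r$ defined for $\mu=\gamma_+$, but set $N_-=N_+$. For good $S$, \eqref{eq:kappa} now holds with $\kappa=C_3^2$, and the bounds on the singular values are unchanged. So $\Theta_S\in\mathcal K(\gamma_-)$. The law of $(X_k,v_+^TY_k)$ does not involve $B_-$, so (b) holds for these reduced observations. The proof of \eqref{eq:assouad} uses only $\widehat\Theta[v_+]$. It therefore gives the lower bound $\phi(\gamma_+d/n)$, which is part (2). \hfill$\square$

\end{document}
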